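# Identifying Bayes Classifiers with Dependent Attributes under Class-Conditional Classification Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive Bayes classifiers can be identified under unknown class-conditional classification noise (CCCN) because the noise destroys the independence of the attributes. We ask what happens when there is no independence to destroy. When each class is an arbitrary Ising model, we show that the classifier and the noise rates are identifiable as soon as six attributes are relevant, and that five are not enough. Under natural bounds on the parameters, identification is Lipschitz stable, with a constant independent of the dimension. For interactions of order $d$, the threshold is $\Theta(2^d)$ relevant attributes, even if only the log-odds are assumed to be of order $d$. No genericity or sparsity hypothesis is used.

## 1. Introduction

Under *class-conditional classification noise* (CCCN), a label $l\in\{0,1\}$ is flipped with an unknown probability $\eta^l$. Denis, Magnan and Ralaivola (2006) defined identifiability under CCCN for any set of distributions. They established it for Naive Bayes models, by formulas which need only two relevant attributes. Other sufficient conditions have been found since. Mutual irreducibility (Blanchard et al., 2016) is the best known, but it never holds for positive distributions on a finite domain. Hirose et al. (2026) and Kanamori et al. (2026) weaken the Naive Bayes hypothesis considerably, but still need a marginal or conditional independence in each class. Logistic models have been studied for log-odds linear in the covariates (Duan et al., 2021) and under a richness assumption on the features (Zhang et al., 2026). Models in which all the binary attributes may interact impose no independence, and they do contain distributions that cannot be identified. In this paper, we ask how many relevant attributes these exceptions can have.

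For pairwise interactions, the maximum is exactly five (Theorem 1). With six or more, an estimate of the noisy distribution determines the clean one with the loss of a constant factor only (Theorem 2). For interactions of order $d$, the maximum is $\Theta(2^d)$, and the posterior of every exception is a decision tree of depth polynomial in $d$ (Theorem 3). Up to the constant, this last result contains the theorem that a Boolean function of degree $d$ has $O(2^d)$ relevant variables (Chiarelli et al., 2020, improving on Nisan & Szegedy, 1994). The Boolean proofs rely on the gap between the two values of the function. Posterior probabilities have no such gap, and we obtain a substitute from heights of algebraic numbers.

Section 2 introduces the models and the results we quote. Section 3 describes how identifiability can fail. Pairwise models are treated in Section 4, and higher orders in Section 5.

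## 2. Preliminaries

### 2.1. Bayes Classifiers of Order $d$

Let $X=\{-1,1\}^m$ and $Y=\{0,1\}$. A real or vector-valued function $F$ on $X$ is a unique multilinear polynomial. Write $F=E_iF+x_i\,\partial_iF$, where $E_iF$ and $\partial_iF$ do not involve $x_i$. The variable $x_i$ is *relevant* if $\partial_iF\not\equiv0$.

All distributions $P$ on $X\times Y$ are assumed positive. Let $p=P(y=1)$, $P_+=P(\cdot\,|1)$ and $P_-=P(\cdot\,|0)$. The *relevant attributes* of $P$ are the relevant variables of its log-odds $f_P(x)=\log\big(P(x,1)/P(x,0)\big)$. We consider the sets
$$\mathcal P_d=\{P:\ \deg\log P_+\le d,\ \deg\log P_-\le d\}\ \subseteq\ \mathcal L_d=\{P:\ \deg f_P\le d\}.$$
Thus $\mathcal P_1$ consists of the Naive Bayes models, and in $\mathcal P_2$ each class is an Ising model. The set $\mathcal L_d$ is logistic regression with interactions of order $d$ and an arbitrary positive marginal on $X$.

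### 2.2. Heights

Only Section 5 uses the following facts (see Bombieri & Gubler, 2006). Let $|\cdot|_\nu$ range over the normalized absolute values of a number field. The absolute logarithmic height of a nonzero element $z$ is
$$\operatorname{ht}(z)=\sum_\nu\log^+|z|_\nu=\tfrac12\sum_\nu\big|\log|z|_\nu\big|.$$
For pairs of nonzero algebraic numbers, set
$$\operatorname{dist}\big((U,V),(U',V')\big)=\operatorname{ht}(U/U')+\operatorname{ht}(V/V').$$
This is the $\ell_1$ distance between the images of the two pairs under $\Phi(U,V)=\frac12(\log|U|_\nu,\log|V|_\nu)_\nu$. It is nonzero between distinct pairs of positive reals. We use the following case of a theorem of Bombieri and Zannier (1995); see also Bombieri and Gubler (2006, Section 4.2).

**Theorem BZ.** *There are absolute constants $r_0>0$ and $n_0\ge2$ with the following property. Let $\Gamma\subset(\overline{\mathbb Q}^{*})^2$ be a curve of degree at most 2 containing no translate of a one-dimensional subtorus. Then every closed ball of radius $r_0$ for* dist *contains at most $n_0$ points of $\Gamma$.*

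## 3. Ambiguous Distributions under CCCN

Noise rates $\eta=(\eta^0,\eta^1)$ are nonnegative and satisfy $\eta^0+\eta^1<1$. Viewing $P$ as the column $(P(\cdot,1),P(\cdot,0))^\top$, the noisy distribution is
$$P^\eta=T_\eta P,\qquad T_\eta=\begin{pmatrix}1-\eta^1&\eta^0\\ \eta^1&1-\eta^0\end{pmatrix}.$$
We use the pointwise form of the definition of Denis et al.

**Definition 1.** *A distribution $P\in\mathcal P$ is* identifiable in $\mathcal P$ *if, for all $P'\in\mathcal P$ and all noise rates $\eta,\eta'$, the equality $P^\eta=P'^{\eta'}$ implies $P=P'$ and $\eta=\eta'$. Otherwise it is* ambiguous in $\mathcal P$.

Suppose that $P'$, $\eta$ and $\eta'$ witness that $P$ is ambiguous. Then $P'=MP$, where
$$M=T_{\eta'}^{-1}T_\eta=\begin{pmatrix}1-s&t\\ s&1-t\end{pmatrix}.\tag{1}$$
We have $M\ne I$ and $\det M=1-s-t>0$. If $s\ge1$, then $t<0$ and $P'(x,1)<0$, which is impossible. The same holds for $t\geq 1$. Hence
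$$s<1,\qquad t<1,\qquad s+t<1,\qquad (s,t)\ne(0,0).\tag{2}$$

Denis et al. show that identifiability of 2-mixtures implies identifiability under CCCN. That criterion does not apply to $\mathcal P_2$, however many attributes are relevant. Indeed, take a Naive Bayes model with $m\ge2$ attributes, all relevant, and exchange $P(x,1)$ and $P(x,0)$ wherever $x_1=-1$. The result lies in $\mathcal P_2\setminus\mathcal P_1$ and has the same marginal on $X$.

Our ambiguous examples come from the following construction.

**Lemma 1.** *Let $u:X\to(0,1)$ be such that $\log u$ and $\log(1-u)$ have degree at most $d$. Then some ambiguous $P$ in $\mathcal P_d$ has the same relevant attributes as $u$.*

*Proof.* Let $P(x,1)=2u(x)/Z$ and $P(x,0)=(1-u(x))/Z$, where $Z$ normalizes. For $\eta=(0,1/2)$ we get $P^\eta(x,1)=u(x)/Z$ and $P^\eta(x,0)=1/Z$. So $P^\eta$ is also a noise-free member of $\mathcal P_d$. □

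**Proposition 1.** *For every $d\ge2$, some ambiguous $P$ in $\mathcal P_d$ has $3\cdot2^{d-1}-1$ relevant attributes.*

*Proof.* For $d=2$, let $z_i=3i+x_ix_5$ for $1\le i\le4$, so that $z_1<z_2<z_3<z_4$. Take the cross-ratio
$$u=\frac{(z_2-z_1)(z_4-z_3)}{(z_3-z_1)(z_4-z_2)},\qquad 1-u=\frac{(z_4-z_1)(z_3-z_2)}{(z_3-z_1)(z_4-z_2)}.$$
Each $\log|z_j-z_i|$ is a linear combination of $1$, $x_ix_5$, $x_jx_5$ and $x_ix_j$, so Lemma 1 applies. The cross-ratio is injective in each argument, so $x_1,\dots,x_4$ are relevant. At $(1,-1,1,-1,x_5)$, it equals $1/36$ or $25/36$ according to $x_5$, which is therefore relevant too.

To pass from $d$ to $d+1$, let a new attribute select between two copies of $u$ on disjoint attributes. This turns $R$ relevant attributes into $2R+1$. □

This ambiguity affects classification. The Bayes classifier of $P$ predicts 1 where $u>1/3$, while that of the competing model always predicts 0.

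## 4. Learning Pairwise Models under CCCN

### 4.1. Analytical Constraints on the Interactions

Let $f$ and $g$ have degree at most 2 and satisfy, on all of $X$, one of the identities
$$\text{(i)}\quad e^g=1+e^f,\qquad\qquad\text{(ii)}\quad g=e^f.$$
Case (i) will give identifiability, and case (ii) is needed for stability. In both cases $g=\phi(f)$ with $\phi$ strictly increasing and strictly convex. So $f$, $g$ and $F=(f,g)$ have the same relevant variables. We suppose that there are at least six and derive a contradiction.

Replace $F(x)$ by $F(x_0x_1,\dots,x_0x_m)$, discard the irrelevant variables, and renumber. We may then assume that
$$F=F_\emptyset+\sum_{i<j}F_{ij}x_ix_j,\qquad F_{ij}=F_{ji}=(f_{ij},g_{ij}),$$
with $r\ge6$ variables, all relevant. Every $\partial_if$ and $\partial_ig$ is now a nonzero linear form.

**Step 1: no $F_{ij}$ vanishes, and we may take $r=6$.** Consider two nonzero forms $\sum a_jx_j$ and $\sum b_jx_j$ whose product is zero on the cube. Then $\sum a_jb_j=0$, and $a_jb_k+a_kb_j=0$ for $j\ne k$. The latter equations force equal supports, on which the ratios $b_j/a_j$ are pairwise opposite. The former excludes a support of size one. So the support is a pair $\{j,k\}$, and the slopes $a_j/a_k$ and $b_j/b_k$ are opposite.

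Suppose that $F_{12}=0$, and let $x$ satisfy $\partial_1F(x)=(a,b)\ne0$. Then $a\ne0$, and by strict convexity $E_1f(x)$ is the only solution $v$ of $\phi(v+a)-\phi(v-a)=2b$. Flipping $x_2$ preserves $(a,b)$, hence $v$, hence $F(x)$. Thus $\partial_2F(x)=0$.

It follows that each component of $\partial_1F$ has zero product with each component of $\partial_2F$. These four forms therefore have the same support, say $\{3,4\}$, and $F_{15}=F_{25}=0$. The same argument now gives $\partial_1f,\partial_2f,\partial_5f$ pairwise opposite nonzero slopes, which is impossible.

If $r>6$, substitute $x_r=\epsilon x_{r-1}$, choosing $\epsilon=\pm1$ so that $F_{1,r-1}+\epsilon F_{1r}\ne0$. All remaining variables stay relevant. Repeating the argument, we reach $r=6$ with every $F_{ij}\ne0$.

**Step 2: a product formula.** In case (i), let $h=f-g$ and $\sigma=\sinh$. In case (ii), let $h=f$ and $\sigma(v)=v$. In both cases,
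$$\sigma(\partial_ig)=e^{E_ih}\sinh(\partial_if)=e^{E_if}\sinh(\partial_ih).\tag{3}$$
To see this, apply $\partial_i$ to $e^g=1+e^f$ and $e^{-g}+e^h=1$ in case (i), and to $g=e^f$ in case (ii). Note that (3) is symmetric in $f$ and $h$.

Let $C_\pm$ be the set of the four points $y\in\{-1,1\}^4$ with $y_1=1$ and $y_1y_2y_3y_4=\pm1$. For either choice of $\sigma$ and all $w\in\mathbb R^4$,
$$\prod_{y\in C_+}\sigma(w\cdot y)-\prod_{y\in C_-}\sigma(w\cdot y)=\prod_{j=1}^4\sigma(2w_j).\tag{4}$$
Indeed, $\sigma(a+b)\sigma(a-b)=\sigma(a)^2-\sigma(b)^2$. With $A_\pm=\sigma(w_1\pm w_2)^2$ and $B_\pm=\sigma(w_3\pm w_4)^2$, equation (4) becomes the identity
$$(A_+-B_+)(A_--B_-)-(A_+-B_-)(A_--B_+)=(A_+-A_-)(B_+-B_-).$$

Fix distinct $i,k,l$ and $\epsilon=\pm1$, and substitute $x_l=\epsilon x_k$ in (3). Four variables remain, and the constant term of $E_ih$ becomes $h_\emptyset+\epsilon h_{kl}$. Every monomial of degree two sums to zero over $C_+$ and over $C_-$. Multiplying (3) over each of these sets, subtracting, and using (4), we obtain
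$$\sigma(2g_{ik}+2\epsilon g_{il})\prod_{j\ne i,k,l}\sigma(2g_{ij})=e^{4h_\emptyset+4\epsilon h_{kl}}\sinh(2f_{ik}+2\epsilon f_{il})\prod_{j\ne i,k,l}\sinh(2f_{ij}).\tag{5}$$
The same holds with $f$ and $h$ exchanged.

**Step 3: no $f_{ij}$, $g_{ij}$ or $h_{ij}$ vanishes.** Let $N_f(i)=\{j\ne i:f_{ij}=0\}$, and define $N_g(i)$ and $N_h(i)$ likewise. The left side of (5) is nonzero for some $\epsilon$ exactly when $N_g(i)\subsetneq\{k,l\}$, and similarly on the right. So the three sets are strictly contained in the same pairs.

If one of them has at most one element, then such pairs exist, and all three sets equal the intersection of these pairs. They are then empty, because $N_f(i)\cap N_g(i)=\emptyset$ by Step 1. This settles case (i), where they are three disjoint subsets of a set of size five.

In case (ii), it remains to exclude $|N_f(i)|,|N_g(i)|\ge2$. The forms $\partial_if$ and $\partial_ig$ then involve at most three variables each, and five together. By (3) they have the same sign everywhere, so they share a variable. Hence they involve exactly three each and share exactly one. In particular, $|N_f(i)|\in\{0,2\}$ for every $i$.

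Say that $\partial_1f$ involves $x_2,x_3,x_4$ and $\partial_1g$ involves $x_4,x_5,x_6$. Their common sign is a nonzero odd function of $x_4$ alone, so it never vanishes. By (3),
$$E_1f=\log|\partial_1g|-\log|\sinh\partial_1f|,$$
so $f_{25}=f_{35}=0$. Since also $f_{15}=0$, we get $|N_f(5)|\ge3$, a contradiction.

**Step 4: all the $F_{ij}$ are equal up to sign.** Let $z^f_{ij}=\coth2f_{ij}$ and $z^h_{ij}=\coth2h_{ij}$. Let $z^g_{ij}$ be $\coth2g_{ij}$ in case (i) and $1/(2g_{ij})$ in case (ii). Dividing (5) by $\prod_{j\ne i}\sigma(2g_{ij})$ gives nonzero numbers $\kappa_i,\kappa_i'$, independent of $k,l,\epsilon$, such that
$$z^g_{ik}+\epsilon z^g_{il}=\kappa_i\,e^{4\epsilon h_{kl}}(z^f_{ik}+\epsilon z^f_{il})=\kappa_i'\,e^{4\epsilon f_{kl}}(z^h_{ik}+\epsilon z^h_{il}).\tag{6}$$
Fix $i$, and put $\xi_k=z^g_{ik}+\kappa_iz^f_{ik}$ and $\delta_k=z^g_{ik}-\kappa_iz^f_{ik}$. The first equality of (6), for the pair $(k,j)$, gives $\xi_k+\epsilon\xi_j=\epsilon z^h_{jk}(\delta_k+\epsilon\delta_j)$. Averaging over $\epsilon$,
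$$\xi_k=z^h_{jk}\,\delta_j\qquad(i,j,k\text{ distinct}).\tag{7}$$

Suppose that $F_{ik}\ne\pm F_{il}$. Choose a fourth index $j$, and write $Z_a(\epsilon)=z^g_{ak}+\epsilon z^g_{al}$ for $a\in\{i,j\}$. Both $Z_i(\pm1)$ are nonzero, since otherwise (6) would give $F_{ik}=\pm F_{il}$. By (6) and (7),
$$(1+e^{-4\epsilon h_{kl}})Z_i(\epsilon)=\xi_k+\epsilon\xi_l=\delta_j(z^h_{jk}+\epsilon z^h_{jl})=\frac{\delta_j}{\kappa'_j}\,e^{-4\epsilon f_{kl}}Z_j(\epsilon).$$
So both $Z_j(\pm1)$ are nonzero, and dividing the two equations gives
$$\frac{Z_j(1)}{Z_j(-1)}=e^{8f_{kl}-4h_{kl}}\,\frac{Z_i(1)}{Z_i(-1)}.$$
The same holds with $i$ and $j$ exchanged, so $h_{kl}=2f_{kl}$. Exchanging $f$ and $h$ gives $f_{kl}=2h_{kl}$. Thus $f_{kl}=0$, contradicting Step 3.

**Step 5: the contradiction.** By Step 4, the values of $F$ lie on a line. They also lie on the graph of $\phi$, so there are at most two of them, and $|\partial_1f|$ takes at most one nonzero value. But $\partial_1f=f_{12}(x_2\pm x_3\pm\dots\pm x_6)$ takes the absolute values $|f_{12}|$ and $5|f_{12}|$.

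This establishes:

**Proposition 2.** *If $f$ and $g$ have degree at most 2 and satisfy (i) or (ii), then $f$ has at most five relevant variables.*

**Corollary 1.** *Let $q_1,q_2,q_3$ have degree at most 2. If $e^{q_1},e^{q_2},e^{q_3}$ satisfy a linear relation with three nonzero coefficients, then $q_1-q_2$ has at most five relevant variables.*

*Proof.* After reordering and absorbing the coefficients, the relation reads $W_3=W_1+W_2$ with positive terms. Apply case (i) to $f=\log(W_1/W_2)$ and $g=\log(W_3/W_2)$. Every ratio $W_a/W_b$ is a function of $f$. □

### 4.2. Identification from Positive and Unlabeled Data

In this setting one observes $P_+$ and the marginal of $P$ on $X$. Only the log-odds need to be pairwise.

**Corollary 2.** *Let $P\in\mathcal L_2$ have at least six relevant attributes. If $P'\in\mathcal L_2$ has the same marginal on $X$ and $P'_+=P_+$, then $P'=P$.*

*Proof.* We have $P(x)/P_+(x)=p(1+e^{-f_P})=p'(1+e^{-f_{P'}})$. If $p\ne p'$, Corollary 1 applied to $-f_P$, $0$ and $-f_{P'}$ gives a contradiction. So $p=p'$, and then $P=P'$. □

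### 4.3. Identification from Noisy Labels

**Theorem 1.** *Every $P\in\mathcal P_2$ with at least six relevant attributes is identifiable in $\mathcal P_2$. Some $P\in\mathcal P_2$ with five relevant attributes is not.*

*Proof.* Let $P$ be ambiguous. By (2), one row of (1) has two nonzero entries. That row is a relation with nonzero coefficients between $P_+$, $P_-$ and one of $P'_+,P'_-$. By Corollary 1, $P$ has at most five relevant attributes. The second assertion is Proposition 1 for $d=2$. □

### 4.4. Stability and Rate of Convergence

An Ising model proportional to $\exp(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j)$ has *width* $\max_i(|\theta_i|+\sum_j|\theta_{ij}|)$. Call $x_i$ *$\gamma$-relevant* for a quadratic $f$ if $|f_{ij}|\ge\gamma$ for some $j$, or if $|\partial_if|\ge\gamma$ everywhere. Every relevant variable is $\gamma$-relevant for some $\gamma>0$.

For $\lambda,\gamma>0$, let $\mathcal C(\lambda,\gamma)$ be the set of pairs $(P,\eta)$ such that:

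- $P_+$ and $P_-$ are Ising models of width at most $\lambda$;
- $f_P$ has at least six $\gamma$-relevant variables;
- $\gamma\le p\le1-\gamma$ and $\eta^0+\eta^1\le1-\gamma$.

**Lemma 2.** *There is $c=c(\lambda,\gamma)>0$ with the following property. Let $Q_1,Q_2,Q_3$ be Ising models of width at most $\lambda$, and let $\log(Q_2/Q_1)$ have at least six $\gamma$-relevant variables. Then, for all $a_1\in\mathbb R$ and $a_2,a_3\ge0$,*
$$\|a_1Q_1-a_2Q_2-a_3Q_3\|_1\ge c\,a_2.$$

*Proof.* First fix $m\le12$, and normalize $a_2=1$. The admissible triples form a compact set. If no $c$ works, there is a sequence along which $a_1Q_1-Q_2-a_3Q_3\to0$, the $Q_k$ converge to an admissible triple, and $a_3\to a\in[0,\infty]$. Summing over $X$ gives $a_1=1+a_3+o(1)$.

If $a=0$, the limits satisfy $Q_1=Q_2$, which is excluded. If $0<a<\infty$, they contradict Corollary 1. If $a=\infty$, consider
$$-a_1\log\frac{a_3Q_3}{a_1Q_1}=-a_1\log\Big(1-\frac{Q_2/Q_1+o(1)}{a_1}\Big).$$
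The left side has degree at most 2, and the right side tends to the limit of $Q_2/Q_1$. This contradicts case (ii) of Proposition 2.

For general $m$, choose a set $B$ of at most twelve attributes containing six $\gamma$-relevant ones and their witnesses $j$. Conditioning on an assignment $v$ of the other attributes preserves the width bound and the $\gamma$-relevance of these six. Apply the first part to the conditional models, with coefficients $a_kQ_k(v)$. The points extending $v$ contribute at least $c\,a_2Q_2(v)$ to the norm. Now sum over $v$. □

**Theorem 2.** *There is $K=K(\lambda,\gamma)$, independent of $m$, such that any $(P,\eta),(P',\eta')\in\mathcal C(\lambda,\gamma)$ satisfy*
$$\|P-P'\|_1+\|\eta-\eta'\|_1\le K\,\|P^\eta-P'^{\eta'}\|_1.\tag{8}$$
*Moreover, there is an estimator from $n$ independent noisy examples such that, uniformly over $\mathcal C(\lambda,\gamma)$,*
$$\mathbb E\big[\|\hat P-P\|_1+\|\hat\eta-\eta\|_1\big]\le K\,m\sqrt{\log(mn)/n}.$$

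*Proof.* Let $\Delta=\|P^\eta-P'^{\eta'}\|_1$, and define $M$ by (1). The matrix $T_{\eta'}^{-1}$ has $\ell_1$ operator norm at most $2/\gamma$, so $\|MP-P'\|_1\le2\Delta/\gamma$. If $t<0$, the first row and Lemma 2 give
$$c\gamma|t|\le\big\|(1-s)pP_+-|t|(1-p)P_--p'P'_+\big\|_1\le2\Delta/\gamma.$$
So $t\ge-K_1\Delta$, where $K_1=2/(c\gamma^2)$. The second row gives $s\ge-K_1\Delta$.

The same bounds apply to the off-diagonal entries of $M^{-1}$, which are $-t/\det M$ and $-s/\det M$. Since $0<\det M\le1/\gamma$, we get $|s|,|t|\le K_1\Delta/\gamma$. Then (8) follows from
$$T_\eta-T_{\eta'}=T_{\eta'}(M-I),\qquad P'-P=(P'-MP)+(M-I)P.$$

The set $\mathcal C(\lambda,\gamma)$ has $O(m^2)$ bounded parameters. Changing each of them by at most $\varepsilon$ moves $P^\eta$ by $O(m^2\varepsilon)$ in $\ell_1$. So the noisy distributions of the class contain a $1/n$-net of size $L$, with $\log L=O_\lambda(m^2\log(mn))$. The minimum distance estimate over this net has expected $\ell_1$ error $O(1/n+\sqrt{\log L/n})$ (Devroye & Lugosi, 2001, Chapters 6 and 7). Apply (8) to the selected pair $(\hat P,\hat\eta)$. □

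The Bayes classifier of $\hat P$ has excess risk at most $\|\hat P-P\|_1$ on clean data, so it converges at the same rate.

## 5. Interactions of Higher Order

Let $P$ be ambiguous in $\mathcal L_d$, with competitor $P'$. By (1), the odds $U=e^{f_P(x)}$ and $V=e^{f_{P'}(x)}$ lie, for every $x$, on the curve
$$\Gamma:\quad sUV+(1-t)V-(1-s)U-t=0.\tag{9}$$
Call $F=(f,g)$ a *confusable pair* if $(e^f,e^g)$ takes its values on such a curve, with $s,t$ satisfying (2). Restrictions of confusable pairs to subcubes are confusable. By (2), $\Gamma$ is the graph of an invertible Möbius map. Its equation is irreducible and has at least three terms, so it contains no translate of a one-dimensional subtorus.

### 5.1. A Gap between the Values

The next lemma combines a gap principle for large heights with a count of points at small distance. Beukers and Schlickewei (1996) use such a combination for the unit equation.

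**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $s,t$ be real algebraic numbers satisfying (2). Let $\Sigma$ be a finite set of positive algebraic points of $\Gamma$, with diameter $H>0$ for* dist. *Then some nonempty proper subset $\Sigma_0$, of size at most $n_0$, is at distance at least $c_0H$ from $\Sigma\setminus\Sigma_0$.*

*Proof.* Suppose that the closed ball of radius $H/16$ around a point $Q=(U,V)\in\Sigma$ contains two other points $(A_1U,B_1V)$ and $(A_2U,B_2V)$ of $\Sigma$. By (9), the vector
$$\big(-t,\ -(1-s)U,\ (1-t)V,\ sUV\big)\tag{10}$$
is orthogonal to the three rows $(1,A_k,B_k,A_kB_k)$, $k=0,1,2$, where $A_0=B_0=1$. The $A_k$ are distinct, and so are the $B_k$. Hence the rows are independent: for $a\ne b$, the polynomial $(A-A_a)(B-B_b)$ vanishes at the points $a$ and $b$ but not at the third.

So (10) is proportional to the vector of signed $3\times3$ minors. Each minor is a signed sum of six monomials, of degree at most one in each of $A_1,B_1,A_2,B_2$. Any ratio of nonzero coordinates of (10) therefore has height at most
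$$\log6+\operatorname{ht}(A_1)+\operatorname{ht}(B_1)+\operatorname{ht}(A_2)+\operatorname{ht}(B_2)\le\log6+H/8.$$
Define $O=(\frac t{1-s},\frac t{1-t})$ if $t\ne0$, and $O=(\frac1s,\frac{1-s}s)$ otherwise. We have shown that $\operatorname{dist}(Q,O)\le2\log6+H/4$.

Now choose $Q\in\Sigma$ with $\operatorname{dist}(Q,O)\ge H/2$, which exists by the triangle inequality. Let $\rho=\min(1/16,r_0/15)$. If $H\ge15>8\log6$, the preceding bound shows that the closed ball of radius $\rho H$ around $Q$ contains at most two points of $\Sigma$. If $H<15$, it contains at most $n_0$ by Theorem BZ.

Consequently, one of the $n_0$ annuli
$$k\rho H/n_0<\operatorname{dist}(\cdot,Q)\le(k+1)\rho H/n_0,\qquad 0\le k<n_0,$$
misses $\Sigma$. Let $\Sigma_0$ consist of the points within its inner radius. This is a proper subset because $2\rho<1$. Take $c_0=\rho/n_0$. □

### 5.2. From Gaps to Decision Trees

Write $x^B$ for $x$ with the coordinates in $B$ flipped. The following is an $\ell_1$-valued version of the block sensitivity bound of Nisan and Szegedy (1994).

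**Lemma 4.** *Let $\Psi$ be a map of degree at most $d$ from $X$ to a finite-dimensional $\ell_1$ space, whose image has diameter $H>0$. Let $x\in X$, and let $B_1,\dots,B_k$ be disjoint sets with $\|\Psi(x^{B_j})-\Psi(x)\|_1\ge c_0H$. Then $k\le k_0:=32d^4/c_0^2$.*

*Proof.* For $y\in\{0,1\}^k$, let $G(y)=\Psi(x^{B(y)})-\Psi(x)$, where $B(y)$ is the union of the $B_j$ with $y_j=1$. The multilinear extension of $G$ has degree at most $d$ and norm at most $H$ on $[0,1]^k$. Put $D_j=G(e_j)$.

For any set $J$ of indices, the derivative at $0$ of $\theta\mapsto G(\theta\mathbf 1_J)$ is $\sum_{j\in J}D_j$. Markov's polynomial inequality, applied after each linear functional of norm one, bounds the norm of this derivative by $2d^2H$. Hence $\|\sum_j\epsilon_jD_j\|_1\le4d^2H$ for all signs $\epsilon_j$. For random signs, the Khintchine and Cauchy–Schwarz inequalities give
$$4d^2H\ge\mathbb E\Big\|\sum_j\epsilon_jD_j\Big\|_1\ge\frac1{\sqrt2}\sum_\nu\Big(\sum_jD_{j\nu}^2\Big)^{1/2}\ge\frac1{\sqrt{2k}}\sum_j\|D_j\|_1\ge c_0H\sqrt{k/2}.\qquad\square$$

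A *top monomial* of $F$ is a monomial of maximal degree with a nonzero coefficient. The passage from block sensitivity to certificates and top monomials follows arguments of Nisan and of Nisan and Smolensky (see Buhrman & de Wolf, 2002).

**Proposition 3.** *There is an absolute constant $C_1$ such that, for every confusable pair $F$ of degree $d\ge1$, some set of at most $C_1d^8$ variables meets all the top monomials of $F$.*

*Proof.* Let $U=e^f$, $V=e^g$ and $\chi_S(x)=\prod_{i\in S}x_i$. The coefficient of $\chi_S$ in $f$ vanishes if and only if $\prod_xU(x)^{\chi_S(x)}=1$, and likewise for $g$. Thus positivity, (2), (9) and the pattern of vanishing coefficients form a finite system of polynomial equations and inequalities over $\mathbb Q$, in the unknowns $s,t,U(x),V(x)$. By the Tarski–Seidenberg principle, this system has a real algebraic solution. The conclusion depends only on the pattern, so we may assume that all these numbers lie in a real number field.

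The multiplicative relations for $|S|>d$ show that $\Psi=\Phi(U,V)$ has degree at most $d$. Apply Lemma 3 to the set $\Sigma$ of values of $(U,V)$, and choose $x$ whose value is in $\Sigma_0$. Call $B$ an *exit* if it is minimal for inclusion among the sets such that the value at $x^B$ is outside $\Sigma_0$.

By Lemma 4 at $x^B$, applied to the singletons of $B$, every exit has size at most $k_0$. By Lemma 4 at $x$, a maximal family of disjoint exits has at most $k_0$ members. Fix the variables of this family as in $x$. By maximality, all values on the resulting subcube belong to $\Sigma_0$.

At most $n_0$ values remain. Repeating the argument on the subcube removes at least one value each time. So $F$ becomes constant after at most $n_0k_0^2$ variables have been fixed. A top monomial avoiding these variables would have kept its coefficient, so none avoids them. □

### 5.3. The Number of Relevant Attributes

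**Theorem 3.** *There is an absolute constant $C$ such that, if $P$ is ambiguous in $\mathcal L_d$ or in $\mathcal P_d$, then:*

1. *$P(y=1|x)$ is computed by a decision tree of depth at most $Cd^9$;*
2. *$P$ has at most $C\,2^d$ relevant attributes.*

*The second bound is optimal up to the constant, for both sets of distributions.*

*Proof.* Ambiguity in $\mathcal P_d$ implies ambiguity in $\mathcal L_d$. So it suffices to prove the bounds for a confusable pair $F$, and optimality follows from Proposition 1.

Querying the set given by Proposition 3 lowers the degree. After at most $d$ rounds the function is constant, which proves the first bound.

For the second, we use the weights of Chiarelli et al. (2020). Let $w_i(F)=2^{-1-\deg\partial_iF}$ if $x_i$ is relevant, and $w_i(F)=0$ otherwise. Let $F^+$ and $F^-$ be the two restrictions of $F$ obtained by fixing some $x_j$, $j\ne i$. Then
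$$w_i(F)\le\tfrac12\big(w_i(F^+)+w_i(F^-)\big).\tag{11}$$
Indeed, if $x_i$ is relevant for both restrictions, each has weight at least $w_i(F)$. If it is relevant for only one, say $F^+$, then $\partial_iF=\frac{1+x_j}2\partial_iF^+$ and equality holds. If it is relevant for neither, both sides vanish.

Let $F$ have degree exactly $d\geq1$, and let $J$ be the set given by Proposition 3, keeping only variables that occur in top monomials. Each has weight $2^{-d}$. Iterating (11), the total weight $W(F)=\sum_iw_i(F)$ is at most $|J|2^{-d}$ plus the average of $W$ over the restrictions fixing $J$. These are confusable pairs of smaller degree. By induction,
$$W(F)\le C_1\sum_{k\ge1}k^82^{-k}<\infty.$$
Every relevant variable has weight at least $2^{-d}$, so there are $O(2^d)$ of them. □

The result extends to attributes with values in $\{0,\dots,q-1\}$. Degrees are then defined by the monomials $\prod_{i\in S}\mathbf 1[x_i=a_i]$ with all $a_i\ne0$.

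**Corollary 3.** *For $q$-valued attributes and $d\ge1$, the largest number of relevant attributes of an ambiguous distribution, in $\mathcal P_d$ or $\mathcal L_d$, lies between $q^{d-1}$ and $C_1d^{10}q^{d-1}$. The posterior of every such distribution is a decision tree of depth at most $C_1d^{10}$, whatever $q$ is.*

*Proof.* Take a maximal family of top monomials of $F$ on disjoint sets of attributes. Restrict each of their attributes to $\{0,a_i\}$ and the others to $0$. This gives a binary confusable pair in which they remain top monomials, so there are at most $C_1d^8$ of them. Querying their attributes lowers the degree, and the depth bound follows.

If $x_i$ is relevant, some difference $F|_{x_i=a}-F|_{x_i=0}$ is nonzero and has degree at most $d-1$. It remains nonzero under every assignment outside one of its top monomials. It is therefore nonzero on a fraction at least $q^{1-d}$ of the inputs, and the tree must query $x_i$ on all of these. Summing over $i$ gives the upper bound.

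For the lower bound, use the construction of Lemma 1 with $u$ a complete $q$-ary tree of depth $d$, with distinct attributes at its nodes and distinct values in $(0,1)$ at its leaves. □

## 6. Conclusion

Identification under CCCN does not depend on the independence of the attributes. A bound on the order of the interactions is enough, provided that sufficiently many attributes are relevant: two for Naive Bayes models, six for pairwise models, and $\Theta(2^d)$ for order $d$. We have not determined the exact thresholds for $d\ge3$, and the constant in Theorem 3 is large. Stability is proved only for pairwise models, and the estimator of Theorem 2 uses polynomially many examples but searches an exponentially large net.
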